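# The Exact Error Floor of Adaptive Directed Information in a Crowded Scene

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive directed information (ADI) is estimated by averaging local estimates of the influence of one entity on another. Averaging removes their noise but not their bias. We ask how long a Gaussian scene must remain stationary for ADI to be estimable when the rest of a crowd is conditioned on. Suppose that features have dimension $d$, lagged observation vectors are independent, their distribution changes every $k$ frames, and their covariance stays within a factor $1\pm\delta$ of a reference. In the worst case over crowds and references, the smallest error attainable from an unlimited record is exactly
$$d\log\frac{1+q^k}{1-q^k},\qquad q=\frac{1-\sqrt{1-\delta^2}}{\delta}.$$
A crowd of order $k\log k$ actors already forces nearly all of this error. If the interaction is almost constant, the floor can be broken, and the recording time needed is exponential in the size of the crowd.

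**Index Terms:** directed information, adaptive directed information, dynamic covariance, minimax bias, identifiability

## 1. INTRODUCTION

Interactions between two entities are usually observed in the presence of many others. Two pedestrians may turn together because one follows the other, or because both avoid a cyclist. Telling these cases apart requires conditioning on the rest of the scene, and in a large scene this must be done before the scene changes.

Directed information (DI) [11] is a standard measure of such interactions, and ADI [13] is its tapered version for non-stationary data. Oselio, Sadeghian, Savarese and Hero [14] estimate ADI with an ensemble of filters. Their analysis starts from local estimates of the DI summand whose errors are independent and have mean zero. Their application computes the summand from a local Gaussian covariance estimate, conditioning on all other actors. This raises a question: do unbiased local estimates exist in a crowd, and if not, how much bias must every ensemble inherit?

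We answer this question for a piecewise constant version of their covariance model. Zero bias requires more stationary frames than there are variables. With fewer frames, the unavoidable bias is still exponentially small in the number of frames, however large the crowd, and we find its exact worst-case value. The main step constructs two random scenes that have different ADI and exactly the same distribution of observations.

Sec. 2 reviews earlier work. Sec. 3 sets up the model and states the error floor. Sec. 4 determines how long it takes to get below the floor when the interaction is steady. Sec. 5 evaluates the results for planar motion, and Sec. 6 concludes. Proofs are in the appendices.

## 2. RELATED WORK

Guarantees for DI estimation mostly assume stationarity [8, 15]. The dynamic covariance model used in [14] comes from [5].

When there are more samples than dimensions, Gaussian entropy has a classical unbiased estimator [1]. Cai, Liang and Zhou [3] study its risk and show that the log-determinant cannot be estimated consistently from fewer samples than dimensions.

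The closest work is that of Kong and Valiant [9]. They estimate a residual variance by approximating the inverse covariance with a polynomial. For well-conditioned covariances their bias decays exponentially in the degree, and they prove lower bounds at sublinear sample sizes. Our upper bound uses their idea, extended to the logarithm of a residual variance without spending further samples.

The lower bounds in [3, 9] concern one sample from one covariance. They do not rule out an unbiased statistic with large variance, which could be averaged over a long record. Our lower bound allows any variance and matches the upper bound, constant included.

Having new parameters in every window is the setting of Neyman and Scott [12], and of short panels in econometrics, such as the random coefficient models in [2]. Davezies, D'Haultfœuille and Laage [6] obtain exponentially narrow identified sets for logit panels. There the data reveal only finitely many moments of a scalar effect. Gaussian windows have no such evident limitation, and finite Gaussian mixtures are identifiable [17]. Lemma B.2 supplies the polynomial structure that is needed.

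The duality between polynomial approximation and moment matching is standard [10, 16]. The weights in Sec. 4 are related to identification from "stayers" in panels [7].

## 3. ADI AND LOCAL BIAS

### 3.1. Definition of ADI and the Covariance Model

There are $N$ actors with features $X^i_t\in\mathbb R^d$, for example displacements. Fix a source $i$ and a target $j$, and write
$$V_t=(A_t,B_t,Z_t)=\big(X^i_{t-1},\,X^j_t,\,X_{t-1}^{[N]\setminus\{i,j\}}\big).$$
The crowd $Z_t$ has dimension $p=d(N-2)$; the results hold for any $p\ge0$.

The $V_t\sim\mathcal N(m_t,\Sigma_t)$ are independent. Thus the scene is a Gaussian Markov process in which the target responds to the previous moves of the others. The record has $T=kL$ frames, and $(m_t,\Sigma_t)$ is constant on each of $L$ consecutive windows of length $k\ge2$. The means are arbitrary, and the covariances lie in
$$\mathcal K=\{\Sigma:(1-\delta)\Sigma_*\preceq\Sigma\preceq(1+\delta)\Sigma_*\},$$
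where $\Sigma_*\succ0$ and $\delta\in(0,1)$ are known. The parameter $\delta$ measures non-stationarity. The reference $\Sigma_*$ may be arbitrarily ill-conditioned.

The summand of the DI from $i$ to $j$, causally conditioned on the crowd, is $i_t=\mathrm I(A_t;B_t\mid Z_t)=J(\Sigma_t)$, where
$$J(\Sigma)=\frac12\log\frac{|\Sigma_{B|Z}|}{|\Sigma_{B|AZ}|}=\frac12\log\frac{|\Sigma_{AZ}|\,|\Sigma_{BZ}|}{|\Sigma_Z|\,|\Sigma|}.\tag{1}$$
Here $\Sigma_{AZ}$ is the joint covariance of $(A,Z)$, and $\Sigma_{B|Z}$ is a conditional covariance. For a fixed taper $g(t,T)\ge0$ with sum one, define
$$\mathrm{ADI}=\sum_{t=1}^Tg(t,T)\,i_t,\qquad R_L=\inf_{\widehat{\mathrm{ADI}}}\ \sup_{(m_t,\Sigma_t)}\mathbb E\big|\widehat{\mathrm{ADI}}-\mathrm{ADI}\big|.$$
The infimum is over all functions of the record, so it includes every ensemble with data-dependent weights.

### 3.2. The Error Floor

Define the least local bias
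$$b(\Sigma_*)=\inf_\psi\ \sup_{m,\ \Sigma\in\mathcal K}\big|\mathbb E_{m,\Sigma}\,\psi-J(\Sigma)\big|,$$
where $\psi$ ranges over statistics of one window whose variance is bounded on the model. This quantity determines the long-run error.

**Proposition 1.** *For every taper and every $L$, $R_L\ge b(\Sigma_*)$. If $\max_tg(t,T)\to0$ as $L\to\infty$, then $R_L\to b(\Sigma_*)$.*

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and let $q=(1-\sqrt{1-\delta^2})/\delta$. Put
$$\varepsilon=\frac1{\mathsf T_k(1/\delta)}=\frac{2q^k}{1+q^{2k}},\qquad \beta=d\operatorname{artanh}\varepsilon=d\log\frac{1+q^k}{1-q^k}.$$

**Theorem 1.**

*(a) $b(\Sigma_*)=0$ if and only if $k>p+2d$.*

*(b) For every $p$ and every $\Sigma_*$, $b(\Sigma_*)\le\beta$.*

*(c) There is an absolute constant $C$ such that, if $0<\gamma\le\frac12$ and $p\ge Cdk\gamma^{-2}\log(k/\gamma)$, then*
$$\sup_{\Sigma_*}b(\Sigma_*)\ge(1-\gamma)\,d\operatorname{artanh}\frac{\varepsilon}{1+4\gamma}.$$

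*In particular, for all $d$, $k$ and $\delta$,*
$$\lim_{p\to\infty}\ \sup_{\Sigma_*}b(\Sigma_*)=d\log\frac{1+q^k}{1-q^k}.$$

The "if" direction of (a) is classical. Appendices A and B contain the proofs of Proposition 1 and Theorem 1.

## 4. ENSEMBLE ESTIMATION OF A STEADY INTERACTION

The analysis in [14] assumes that $i_t$ rarely changes. This can be true while the rest of the covariance changes quickly, so we ask whether it helps. In this section the taper is uniform, and $R_L^\eta$ is the minimax error over scenes with $\max_ti_t-\min_ti_t\le\eta$.

### 4.1. Weighting by the Stillness of the Crowd

The function $J$ is unchanged if we subtract linear functions of $Z$ from $A$ and $B$, or apply invertible matrices to $A$, $B$ and $Z$ separately. We may therefore use *canonical coordinates*. In these, under $\Sigma_*$, the crowd has identity covariance and is independent of $(A,B)$. The pairs $(A_a,B_a)$, $a=1,\dots,d$, are independent, with unit variances and correlations $\rho_a\in[0,1)$.

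Suppose $k>2d$. Let $\hat J_\ell$ be the classical unbiased estimate of the unconditional information $\mathrm I(A;B)$ in window $\ell$, and let $\bar Z_\ell$ be the mean of the crowd in that window. Define
$$\widehat{\mathrm{ADI}}=\frac{\sum_\ell W_\ell\hat J_\ell}{\sum_\ell W_\ell},\qquad W_\ell=\exp\Big(-\frac\lambda2\sum_{t\in\text{window }\ell}\|Z_t-\bar Z_\ell\|^2\Big).\tag{2}$$
This ensemble favors windows in which the features of the crowd happen to vary very little. Such windows are exponentially rare, but no estimator avoids an exponential wait.

### 4.2. Time Needed to Reach and to Break the Floor

Put $\beta_*=\sum_{a=1}^d\operatorname{artanh}(\rho_a\varepsilon)$. It tends to $\beta$ as all $\rho_a\to1$.

**Theorem 2.** *Fix $d$, $k$, $\delta$ and $\eta>0$. There are $c,C>0$ such that the following hold for all $p\ge C$ and all $\Sigma_*$.*

*(a) If $L\ge p^C$, then $\beta_*-\eta\le R_L\le\beta+\eta$.*

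*(b) If $L\le e^{cp}$, then $R_L^\eta\ge\beta_*-\eta$.*

*(c) If $k>2d$ and $L\ge e^{Cp}$, then $R_L^\eta\le2\eta$.*

Thus polynomially many windows bring the error down to $\beta+\eta$. When $k>2d$ and $\beta_*>3\eta$, a steady interaction can be estimated to accuracy $2\eta$, and this takes $e^{\Theta(p)}$ windows. The proof is in Appendix C.

## 5. APPLICATION TO PLANAR SCENES

Motion in the plane has $d=2$. The table gives the floor $\beta$ in nats.

| | $k=5$ | $k=10$ | $k=20$ |
|---|---|---|---|
| $\delta=0.6$ | $0.016$ | $6.8\times10^{-5}$ | $1.1\times10^{-9}$ |
| $\delta=0.8$ | $0.13$ | $0.0039$ | $3.8\times10^{-6}$ |
| $\delta=0.96$ | $0.97$ | $0.23$ | $0.013$ |

With $50$ actors, the within-window plug-in estimate of (1) is undefined until $k=101$. By Theorem 1(a), no unbiased local estimate of bounded variance exists before then. Yet for $\delta=0.8$, ten frames per window determine the long-run ADI to within $0.004$ nats in a crowd of any size.

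Pooling covariances across windows does not achieve this. Take $\Sigma_*=I$, and let the correlation of each pair $(A_a,B_a)$ alternate between $\delta$ and $-\delta$. The pooled covariance has $J=0$, while $i_t=-\log(1-\delta^2)$ at all times.

## 6. CONCLUSION

We determined the worst-case error with which ADI can be learned from a changing Gaussian crowd, and the exponential time needed to improve on it for a steady interaction. Theorem 1 concerns only $k$ independent copies of a Gaussian vector, so it also applies to DI summands estimated from $k$ repeated trials.

The lower bounds remain valid in every larger model. The upper bounds use known window boundaries, a known reference and independent lagged vectors, and we have not optimized their variances. Two questions remain open: the exact floor for a fixed reference, and whether Theorem 2(b) holds when $i_t$ is exactly constant.

## A. PROOF OF PROPOSITION 1

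Put $n=k-1$. An orthogonal change of variables turns a window into its sample mean $\bar V\sim\mathcal N(m,\Sigma/k)$ and an independent matrix $\Xi=[\xi_1,\dots,\xi_n]$ with i.i.d. $\mathcal N(0,\Sigma)$ columns. Let $P_\Sigma$ be the law of $\Xi$.

Call two probability measures $\pi_\pm$ on covariance matrices *twins* if $\int P_\Sigma\,d\pi_+=\int P_\Sigma\,d\pi_-$. Let $\mathcal E\subset C(\mathcal K)$ be the space of functions $\Sigma\mapsto\mathbb E_\Sigma\psi(\Xi)$ with $\psi$ bounded.

**Lemma A.1.** *With distance in the uniform norm,*
$$b(\Sigma_*)=\operatorname{dist}(J,\mathcal E)=\tfrac12\sup_{\text{twins on }\mathcal K}\big(\pi_+(J)-\pi_-(J)\big).$$

*Proof.* Clearly $b\le\operatorname{dist}(J,\mathcal E)$. If the distance is positive, the Hahn–Banach and Riesz theorems give a signed measure of norm one that annihilates $\mathcal E$ and integrates $J$ to that distance. Since $\mathcal E$ contains the constants, this measure is $(\pi_+-\pi_-)/2$ for a pair of twins.

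Now take any twins. Draw $\Sigma\sim\pi_\pm$ and then $m\sim\mathcal N(0,(2\Sigma_*-\Sigma)/k)$. Then $\bar V\sim\mathcal N(0,2\Sigma_*/k)$ independently of $(\Sigma,\Xi)$, so the whole window has the same law under both signs. A statistic with bounded bias and variance has the same mean under both. Its worst-case bias is therefore at least $\frac12(\pi_+(J)-\pi_-(J))$. ∎

To prove the proposition, draw the parameters of all windows independently as in this proof. Any estimator has the same law under both signs, while $\mathbb E_\pm\mathrm{ADI}=\pi_\pm(J)$. Its two Bayes risks sum to at least $\pi_+(J)-\pi_-(J)$, which gives $R_L\ge b$.

Conversely, let $g_\ell$ be the taper mass of window $\ell$, and apply a bounded $\psi$ to each window. The estimator $\sum_\ell g_\ell\psi(\Xi_\ell)$ gives
$$R_L\le\sup_{\Sigma\in\mathcal K}|\mathbb E_\Sigma\psi-J(\Sigma)|+\|\psi\|_\infty\Big(\sum_\ell g_\ell^2\Big)^{1/2}.\tag{3}$$
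Since $\sum_\ell g_\ell^2\le k\max_tg(t,T)$, the limit follows. ∎

## B. PROOF OF THEOREM 1

### B.1. When the Bias Vanishes

Let $\mathcal S$ be a set of at most $n$ coordinates. By Bartlett's decomposition, $\log|(\Xi\Xi^\top)_{\mathcal S}|-\log|\Sigma_{\mathcal S}|$ is a sum of logarithms of independent chi-squared variables, and its law does not depend on $\Sigma$ [3, Lemmas 1 and 2]. If $n\ge p+2d$, then $J(\Xi\Xi^\top)$ minus a constant is unbiased and has bounded variance.

Suppose instead that $k\le p+2d$. Choose a set $\mathcal S$ of $k$ coordinates that meets both $A$ and $B$. Let $\mathcal D=\det(\partial_{ab})_{a,b\in\mathcal S}$, where $\partial_{aa}=\partial/\partial\Sigma_{aa}$ and $\partial_{ab}=\frac12\partial/\partial\Sigma_{ab}$ for $a\ne b$.

The characteristic function of $P_\Sigma$ is $\exp(-\frac12\operatorname{tr}\Sigma YY^\top)$, where $Y$ has $k-1$ columns. Applying $\mathcal D$ multiplies it by $\det(-\frac12(YY^\top)_{\mathcal S})=0$. Hence $\mathcal D$ annihilates the density of $P_\Sigma$ and every member of $\mathcal E$. It also annihilates their uniform limits, as distributions on the interior of $\mathcal K$.

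The symmetric Cayley identity [4] states that
$$\mathcal D|\Sigma|^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{k-1}2\big)|\Sigma|^{s-1}|\Sigma_{\mathcal S^c}|.$$
Differentiating at $s=0$ gives $\mathcal D\log|\Sigma|>0$. Each of the other three log-determinants on the right of (1) omits a row indexed by $\mathcal S$, so $\mathcal D$ annihilates it. Thus $\mathcal DJ<0$, and Lemma A.1 gives $b>0$. This proves (a).

### B.2. The Upper Bound

The classical Chebyshev approximation to $1/x$ is
$$Q(x)=\frac{1-\varepsilon\,\mathsf T_k((1-x)/\delta)}{x}.\tag{4}$$
It is a polynomial of degree $n$, and $|xQ(x)-1|\le\varepsilon$ on $[1-\delta,1+\delta]$.

**Lemma B.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. $\mathcal N(0,\Gamma)$ in $\mathbb R^D$, and let $v$ be a known unit vector. For each $\eta>0$ there is a statistic $\psi$ such that*
$$|\mathbb E\psi-\log v^\top\Gamma^{-1}v|\le\operatorname{artanh}\varepsilon+\eta$$
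*for all $\Gamma$ with spectrum in $[1-\delta,1+\delta]$. Moreover $|\psi|\le CD^C$, where $C$ depends only on $k,\delta,\eta$.*

*Proof.* Let $y=v^\top Q(\Gamma)v$. Then $y/(v^\top\Gamma^{-1}v)\in[1-\varepsilon,1+\varepsilon]$, so $\log y-\frac12\log(1-\varepsilon^2)$ is within $\operatorname{artanh}\varepsilon$ of the target. Also $y\in[(1-\varepsilon)/2,\,2/(1-\delta)]$. Choose a polynomial $\Phi$ within $\eta/2$ of $\log y-\frac12\log(1-\varepsilon^2)$ on this interval.

For $0<h\le1$, partial fractions give
$$Q_h(x):=Q(0)+\frac{Q(x)-Q(0)}{\prod_{r=1}^n(1+rhx)}=Q(0)+\sum_{r=1}^n\frac{\theta_r\,x}{1+rhx},\qquad|\theta_r|\le Ch^{-n}.$$
Expand $\Phi(Q(0)+\sum_r\theta_ry_r)$ in the variables $y_r$. Define $\psi$ by replacing each monomial $\prod_ry_r^{\alpha_r}$, including the constant one, with
$$\prod_{r=1}^n\frac{(v^\top\xi_r)^{2\alpha_r}}{(2\alpha_r-1)!!}\,e^{-rh\|\xi_r\|^2/2}.$$
Then $|\psi|\le Ch^{-C}$. The $r$th factor has expectation
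$$|I+rh\Gamma|^{-1/2}\big(v^\top\Gamma(I+rh\Gamma)^{-1}v\big)^{\alpha_r}.$$
By independence,
$$\mathbb E\psi=\Phi\big(v^\top Q_h(\Gamma)v\big)\prod_{r=1}^n|I+rh\Gamma|^{-1/2}=\Phi(y)+O(Dh),$$
uniformly in $\Gamma$. Take $h=c/D$ with $c$ small. ∎

By the chain rule,
$$J=\frac12\sum_{a=1}^d\Big[\log\operatorname{Var}(B_a\mid B_{<a},Z)-\log\operatorname{Var}(B_a\mid B_{<a},A,Z)\Big].$$
Each conditional variance is the reciprocal of a diagonal entry of $(\Sigma_{\mathcal S})^{-1}$ for some $\mathcal S$. Whiten the coordinates in $\mathcal S$ using $(\Sigma_*)_{\mathcal S}$. That entry becomes a known multiple of $v^\top\Gamma^{-1}v$, with $v$ and $\Gamma$ as in the lemma.

Applying the lemma to all $2d$ terms gives a statistic bounded by $C(p+2d)^C$ whose bias is at most $\beta+d\eta$. Letting $\eta\to0$ proves (b).

### B.3. An Identity for Deleted Eigenvalues

From now on, $j\in\{0,\dots,k\}$ indexes the nodes $x_j=1-\delta\cos(\pi j/k)$. Set $w_0=w_k=1/k$, and $w_j=2/k$ otherwise. Let $\mu_+$ put mass $w_j$ on each even node, and let $\mu_-$ do the same on the odd nodes.

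These are the laws of $1-\delta\cos\varphi$ when $e^{\mathrm i\varphi}$ is a uniform $k$th root of $1$ or of $-1$. They are therefore probability measures that agree on polynomials of degree at most $n$.

Put $\omega_\pm=\int x^{-1}d\mu_\pm$. By (4), $Q(x_j)=(1-(-1)^j\varepsilon)/x_j$. The equality $\mu_+(Q)=\mu_-(Q)$ then gives
$$\frac{\omega_+-\omega_-}{\omega_++\omega_-}=\varepsilon.\tag{5}$$

For $u\in\mathbb Z_{\ge0}^{k+1}$, let $\Lambda_u$ be the diagonal matrix in which $x_j$ appears $2u_j$ times. Let $\Gamma_u=U\Lambda_uU^\top$ with $U$ Haar orthogonal, and let $\bar P_u=\mathbb EP_{\Gamma_u}$. Write $e_j$ for the unit vectors of $\mathbb Z^{k+1}$, and $u\ge1$ if every $u_j\ge1$.

The next lemma says that the data cannot reveal whether a deleted pair of eigenvalues was chosen by $\mu_+$ or by $\mu_-$.

**Lemma B.2.** *If $u\ge1$, then $\sum_j(-1)^jw_j\bar P_{u-e_j}=0$.*

*Proof.* Each law is invariant under $\Xi\mapsto O\Xi$ for orthogonal $O$. The average of a bounded function over this action depends only on $\Xi^\top\Xi$. It therefore suffices to prove the identity for the Laplace transforms of $\Xi^\top\Xi$.

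Let $\Theta\succeq0$ be an $n\times n$ matrix with eigenvalues $s_r$, and put $\Pi(x)=\prod_{r=1}^n(1+s_rx)$. Under $\bar P_{u-e_j}$,
$$\mathbb E\,e^{-\operatorname{tr}(\Theta\Xi^\top\Xi)/2}=|I+\Theta\otimes\Lambda_{u-e_j}|^{-1/2}=\Pi(x_j)\prod_{j'}\Pi(x_{j'})^{-u_{j'}}.$$
The last product does not depend on $j$. Since $\deg\Pi\le n$, we have $\mu_+(\Pi)=\mu_-(\Pi)$, and the alternating sum vanishes. ∎

### B.4. Construction of Twins

We now delete many pairs from a common pool. Fix $0<\gamma\le\frac12$ and an integer $M\ge(k+2)/\gamma$. The pool is $u_j^0=\lceil(1+\gamma)Mw_j\rceil$. A *$\mu_\pm$-deletion* subtracts $e_j$, with the node $x_j$ drawn independently from $\mu_\pm$. Starting from $u^0$, define:

- $H_s$, for $0\le s\le M$, by $s$ deletions from $\mu_-$ and $M-s$ from $\mu_+$;
- $G_s$, for $0\le s<M$, by $s$ deletions from $\mu_-$ and $M-1-s$ from $\mu_+$.

In law, one further $\mu_-$-deletion turns $G_s$ into $H_{s+1}$, and one further $\mu_+$-deletion turns it into $H_s$. The number of deletions at node $j$ is dominated by a $\mathrm{Bin}(M,w_j)$ variable. Chernoff's bound gives
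$$\mathbb P(G_s\not\ge1)\le\zeta:=(k+1)e^{-\gamma^2M/(3k)}.$$

Write $[u]$ for a point mass, and define the signed measure
$$\nu=\sum_{s=0}^{M-1}\mathbb E\Big[\mathbf 1\{G_s\ge1\}\sum_j(-1)^{j+1}w_j\,[G_s-e_j]\Big].$$
It has total mass zero. It is supported on nonnegative vectors with a common coordinate sum $D/2$, where $2M\le D\le5M$. By Lemma B.2, $\int\bar P_u\,d\nu(u)=0$. Without the indicators the sum would telescope, so in total variation norm
$$\big\|\nu-\mathrm{Law}(H_M)+\mathrm{Law}(H_0)\big\|\le2M\zeta.\tag{6}$$

Write the Jordan decomposition as $\nu=\kappa(\nu_+-\nu_-)$, with probability measures $\nu_\pm$. By (6), $\kappa\le1+M\zeta$. The proof below shows that $\kappa>0$ in both cases that we use.

Let $\Gamma_\pm$ be $\Gamma_u$ with $u\sim\nu_\pm$. **The laws of $\Gamma_+$ and $\Gamma_-$ are exact twins.** They differ in the quantity $\omega(\Gamma)=(\Gamma^{-1})_{11}$.

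**Lemma B.3.** *(a) If $kM\zeta\le\gamma/3$, then*
$$\mathbb E\log\omega(\Gamma_+)-\mathbb E\log\omega(\Gamma_-)\ge2(1-\gamma)\operatorname{artanh}\frac\varepsilon{1+4\gamma}.$$
*(b) Given $k$, $\delta$ and $\tau>0$, there are $\gamma,c>0$ such that, for all large $M$,*
$$\mathbb P\big(|\log\omega(\Gamma_\pm)-\log\omega_\pm|>\tau\big)\le e^{-cM}.$$

*Proof.* A row of $U$ is a normalized Gaussian vector. Hence, for independent $\chi_j\sim\mathrm{Gamma}(u_j,1)$,
$$\omega(\Gamma_u)\overset{\text{law}}=\frac{\sum_j\chi_j/x_j}{\sum_j\chi_j}.\tag{7}$$
Put $\sigma(u)=\sum_ju_j/x_j$ and $\Omega=\omega_++\omega_-$.

(a) Use $\log y=\int_0^\infty(e^{-z}-e^{-zy})\,dz/z$. When $\sum_ju_j=D/2$, this gives
$$F(u):=\mathbb E\log\omega(\Gamma_u)=\int_0^\infty\Big[(1+z)^{-D/2}-\prod_j(1+z/x_j)^{-u_j}\Big]\frac{dz}z.$$
For $u\ge1$ with coordinate sum $D/2+1$, it follows that
$$\sum_j(-1)^{j+1}w_jF(u-e_j)=(\omega_+-\omega_-)\int_0^\infty\prod_j(1+z/x_j)^{-u_j}dz\ge\frac{\omega_+-\omega_-}{\sigma(u)},\tag{8}$$
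where the last step uses $1+y\le e^y$.

Since $w_j\ge1/k$, we have $1/x_j\le k\omega_+$ and $\sum_j1/x_j\le k\Omega$. Thus $\sigma(G_s)\ge-Mk\omega_+$ always, and
$$\mathbb E\sigma(G_s)\le\big((1+\gamma)M+k\big)\Omega-s\omega_--(M-1-s)\omega_+.$$
Using $kM\zeta\le1$ and $k+2\le\gamma M$, we obtain
$$\mathbb E\big[\sigma(G_s);\,G_s\ge1\big]\le M(\omega_-+2\gamma\Omega)+s(\omega_+-\omega_-).$$
By Cauchy–Schwarz, $\mathbb E[1/\sigma(G_s);\,G_s\ge1]$ is at least $(1-\zeta)^2$ divided by this bound. Insert this in (8), sum over $s$, and bound the sum below by its integral. With (5), the result is
$$\nu(F)\ge(1-\zeta)^2\log\frac{\omega_++2\gamma\Omega}{\omega_-+2\gamma\Omega}=2(1-\zeta)^2\operatorname{artanh}\frac\varepsilon{1+4\gamma}.$$
Divide by $\kappa$, and note that $(1-\zeta)^2/(1+M\zeta)\ge1-3M\zeta\ge1-\gamma$.

(b) Let $E_\pm$ be the set of $u$ for which $2\sigma(u)/D$ is within a factor $e^{\tau/2}$ of $\omega_\pm$. We may shrink $\tau$ so that these sets are disjoint.

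As $M\to\infty$, the means of $2\sigma(H_M)/D$ and $2\sigma(H_0)/D$ tend to $(\omega_++\gamma\Omega)/(1+2\gamma)$ and $(\omega_-+\gamma\Omega)/(1+2\gamma)$. For small $\gamma$ and large $M$, Hoeffding's inequality shows that $H_M\in E_+$ and $H_0\in E_-$, each with probability at least $1-e^{-c'M}$. By (6),
$$\kappa\,\nu_\pm(E_\pm)\ge\pm\nu(E_\pm)\ge1-2e^{-c'M}-2M\zeta.$$
So $\nu_\pm(E_\pm)$ is exponentially close to one.

Given $u$, the numerator and denominator of (7) are each a sum of $D/2\ge M$ independent exponential variables with means in $[1/2,\,1/(1-\delta)]$. By Chernoff's bound, each is within a factor $e^{\tau/4}$ of its mean except with probability exponentially small in $M$, uniformly in $u$. ∎

### B.5. The Lower Bound

Suppose $p\ge10dM$, and use canonical coordinates. Under $\Sigma_*$, the variables
$$S_a=\frac{A_a+B_a}{\sqrt{2(1+\rho_a)}},\qquad S_a'=\frac{A_a-B_a}{\sqrt{2(1-\rho_a)}}\qquad(a=1,\dots,d)$$
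together with $Z$ have identity covariance.

Form $2d$ disjoint groups, each consisting of one of these variables followed by $D-1$ coordinates of $Z$. Take the covariance to be block diagonal, with block $\Gamma_a$ on the group of $S_a$, block $\Gamma_a'$ on the group of $S_a'$, and the identity elsewhere. It lies in $\mathcal K$ whenever the blocks have spectrum in $[1-\delta,1+\delta]$.

Given $Z$, all the $S_a$ and $S_a'$ are independent, with variances $1/\omega(\Gamma_a)$ and $1/\omega(\Gamma_a')$. Two Gaussian variables with correlation $\tanh y$ have mutual information $\log\cosh y$. Therefore
$$J=\sum_{a=1}^d\log\cosh\Big(\operatorname{artanh}\rho_a+\frac12\log\frac{\omega(\Gamma_a')}{\omega(\Gamma_a)}\Big).\tag{9}$$

Define $\pi_\pm$ by drawing all blocks independently, with $\Gamma_a'$ distributed as $\Gamma_\pm$ and $\Gamma_a$ as $\Gamma_\mp$. The rows of $\Xi$ in different groups are then independent, and each group has the same law under both signs. So $\pi_\pm$ are twins.

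Take $M=\lceil C_0k\gamma^{-2}\log(k/\gamma)\rceil$. For a large absolute constant $C_0$, both $\gamma M\ge k+2$ and $kM\zeta\le\gamma/3$ hold. Let all $\rho_a\to1$. The logarithm of the ratio in (9) is bounded, and $\log\cosh y=y-\log2+o(1)$ as $y\to\infty$. Hence
$$\tfrac12\big(\pi_+(J)-\pi_-(J)\big)\to\tfrac d2\big(\mathbb E\log\omega(\Gamma_+)-\mathbb E\log\omega(\Gamma_-)\big).$$
Lemmas A.1 and B.3(a) give part (c). The limit in the theorem follows from (b) and (c) by letting $p\to\infty$ and then $\gamma\to0$. ∎

## C. PROOF OF THEOREM 2

Conditional covariances are monotone and homogeneous in $\Sigma$. By (1), $J$ therefore maps $\mathcal K$ into the interval $J(\Sigma_*)\pm d\operatorname{artanh}\delta$. Call its length $\Delta$. We clip all estimators to this interval, which cannot increase their error.

**Part (b).** Use the twins of Sec. B.5 with $M=\lfloor p/(10d)\rfloor$, taking $\gamma$ from Lemma B.3(b) with $\tau=\eta/(2d)$. Define
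$$J_\pm=\sum_a\log\cosh(\operatorname{artanh}\rho_a\pm\operatorname{artanh}\varepsilon).$$
Both values lie in the clipping interval, since $\varepsilon\le\delta$. The addition formula for $\cosh$ gives $J_+-J_-=2\beta_*$.

The function $\log\cosh$ is 1-Lipschitz. So (5), (9) and Lemma B.3(b) give
$$\pi_\pm\big(|J-J_\pm|>\eta/2\big)\le2de^{-c_1M}\tag{10}$$
for some $c_1>0$ that does not depend on $\Sigma_*$.

Draw the windows independently as in Appendix A. Except with probability $\alpha=2dLe^{-c_1M}$, every $i_t$ is within $\eta/2$ of $J_\pm$, so the scene belongs to the class defining $R_L^\eta$. An estimator with worst-case error $R$ on that class satisfies
$$\mathbb E_\pm\big|\widehat{\mathrm{ADI}}-J_\pm\big|\le R+\eta/2+\alpha\Delta.$$
It has the same law under both signs, so the two left sides sum to at least $2\beta_*$. If $L\le e^{cp}$ with $c$ small and $p$ large, then $\alpha\Delta\le\eta/2$. Hence $R\ge\beta_*-\eta$.

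**Part (a).** For large $p$, (10) and Lemma A.1 give $b(\Sigma_*)\ge\beta_*-\eta$. Proposition 1 then gives the lower bound. For the upper bound, Sec. B.2 provides a statistic with bias at most $\beta+\eta/2$ whose size is polynomial in $p$. Insert it in (3), with $\sum_\ell g_\ell^2=1/L$.

**Part (c).** Use (2) with $\lambda=2d/(\eta(1-\delta)^2)$. Consider a window with covariance $\Sigma$. Its weight is $W=\exp(-\lambda\|\Xi_Z\|_F^2/2)$, where $\Xi_Z$ consists of the crowd rows of $\Xi$. Thus
$$\mathbb EW=|I+\lambda\Sigma_Z|^{-n/2}\ge(1+2\lambda)^{-np/2}.\tag{11}$$

Tilt the law of $\Xi$ by $W/\mathbb EW$. The columns remain i.i.d. Gaussian, and the law of $(A,B)$ given $Z$ is unchanged. The covariance of $Z$ becomes
$$(\Sigma_Z^{-1}+\lambda I)^{-1}\preceq\frac{\Sigma_Z}{\lambda(1-\delta)}.$$
In canonical coordinates, $\Sigma_{AB}\preceq2(\Sigma_*)_{AB}$ and $\Sigma_{AB|Z}\succeq(1-\delta)(\Sigma_*)_{AB}$. The tilted covariance $\Sigma'_{AB}$ of $(A,B)$ therefore satisfies
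$$\Sigma_{AB|Z}\preceq\Sigma'_{AB}\preceq\Sigma_{AB|Z}+\frac{\Sigma_{AB}}{\lambda(1-\delta)}\preceq\Big(1+\frac\eta d\Big)\Sigma_{AB|Z}.$$
By monotonicity of conditional covariances, the tilted value $J'$ of $\mathrm I(A;B)$ is within $\frac d2\log(1+\eta/d)\le\eta/2$ of $J(\Sigma)$.

Under the tilted law, $\hat J$ is unbiased for $J'$, with variance at most some $v=v(k,d)$. Since $W\le1$,
$$\mathbb E\big[W(\hat J-J')\big]=0,\qquad\mathbb E\big[W^2(\hat J-J')^2\big]\le v\,\mathbb EW.$$

Put $K=\sum_\ell\mathbb EW_\ell$. By independence of the windows and Chebyshev's inequality,
$$\mathbb E\Big|\sum_\ell W_\ell(\hat J_\ell-J_\ell')\Big|\le\sqrt{vK},\qquad\mathbb P\Big(\sum_\ell W_\ell<K/2\Big)\le\frac4K.$$
In the class defining $R_L^\eta$, every convex combination of the $J'_\ell$ is within $3\eta/2$ of ADI. The clipped estimator thus has error at most
$$\frac{3\eta}2+2\sqrt{\frac vK}+\frac{4\Delta}K.$$
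By (11), $K\ge L(1+2\lambda)^{-np/2}$. The error is therefore at most $2\eta$ once $L\ge e^{Cp}$. ∎
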